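# Tensor Random Smoothing on Data of Low Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixed smoothness of the target and low intrinsic dimension of the inputs are two ways around the curse of dimensionality. The analysis of random smoothing by Ding et al. (2023) assumes both at once, yet its rate involves only the ambient dimension $D$. We ask what the intrinsic dimension $d\ge1$ contributes. For mixed smoothness $m$, we show that the minimax squared error over supports of box-counting dimension $d$ has order $\big((\log n)^{\lfloor d\rfloor-1}/n\big)^{2m/(2m+1)}$. The ambient dimension leaves the exponent of the logarithm and enters only through a polynomial factor, whose exact degree we find for $m<3/2$. A given design has this rate exactly when one of its $\lfloor d\rfloor$-dimensional coordinate marginals is not singular. Kernel gradient descent with tensor smoothing attains the rate without knowing the support, provided that the order of the smoothed kernel equals that of the target. Any mismatch costs a power of $n$ in the worst case, and oversmoothing does so already on a parabolic cylinder in $\mathbb R^3$.

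## 1 Introduction

Random smoothing replaces a predictor by its average over noisy copies of the input. For a kernel method this convolves the kernel with the law of the noise, so the noise determines the function space in which gradient descent works. Ding et al. (2023) develop this view for nonparametric regression. In one of their settings, a tensor product kernel is smoothed by tensor noise, the target has mixed smoothness $m_f$ on $\mathbb R^D$, and the inputs lie on a set of box-counting dimension $d\le D$. Their stated squared error is slightly larger than $\big((\log n)^{D-1}/n\big)^{2m_f/(2m_f+1)}$, and they point out that $d$ plays no part in it.

Such a bound is informative only when $n$ is superexponential in $D$, whereas intrinsic dimension matters most when $D$ is large. This leads to our question.

> *What does low intrinsic dimension buy for a mixed smooth function, and does tensor smoothing realize the gain?*

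Passing to local charts does not answer it, because mixed smoothness is tied to the coordinate axes. Our findings are as follows.

- **The rate.** The exponent $D-1$ is replaced by $\lfloor d\rfloor-1$ for every distribution on the support. The bound is non-asymptotic and polynomial in $D$ (Theorem 4.1).
- **The hardest designs.** This rate is exact for a given design if and only if some marginal on $\lfloor d\rfloor$ coordinates is not singular (Theorem 4.2).
- **The ambient dimension.** For smoothness $m<3/2$ and large $n$, the worst-case minimax risk is
$$\left(\frac{D^{\,\lceil d\rceil-1+(d-\lceil d\rceil+1)/(2m)}\,(\log n)^{\lfloor d\rfloor-1}}{n}\right)^{\frac{2m}{2m+1}},$$
up to constants free of $D$ (Theorem 4.3). This covers the kernel $e^{-\|x-x'\|_1}$.
- **The degree of smoothing.** For $D\ge2$, a kernel of order $m_0$ smoothed by noise of degree $m_\varepsilon$ attains the minimax rate over all such designs if and only if $m_0+2m_\varepsilon=m_f$ (Theorems 4.1 and 4.4).

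The integer part has a simple origin. A tensor kernel resolves boxes of all shapes, and on a cube the roughly $(\log n)^{D-1}$ dyadic shapes of the critical volume contribute equally. A set of dimension $d$ can meet all the boxes when at most $\lfloor d\rfloor$ directions are refined. As further directions are refined, the fraction of boxes that it meets decays geometrically.

Section 2 reviews related works, and Section 3 describes the model and the algorithm. Section 4 states the results, and Section 5 discusses their limits. The proofs are in the Appendix.

## 2 Related Works

Mixed smoothness on a cube is well understood. Dũng et al. (2018) survey the approximation theory, and Kühn et al. (2015) track the dependence on $D$. The regression rate with $(\log n)^{D-1}$ appears in Lin (2000), and Kalogridis (2026) treats more general M-estimators in tensor spaces. For product measures the kernel operator is itself a tensor product, and its spectrum can be analyzed as in Karol' et al. (2008). This structure is absent on a curved surface or a general fractal. The closest work on non-product supports that we know is Vybíral and Sickel (2007), which describes traces of mixed smooth functions on oblique planes in $\mathbb R^3$.

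Rates governed by box-counting dimension are known for isotropic smoothness (Nakada and Imaizumi, 2020; Hamm and Steinwart, 2021) and for compositional models (Nagler and Langer, 2026). Spectral estimates for singular measures go back to the partition method of Birman and Solomyak (1967); see Rozenblum and Tashchiyan (2022) for isotropic operators. Lifshits et al. (2006) treat Gaussian fields under arbitrary measures, and note that their estimates miss the logarithm for the Brownian sheet even under Lebesgue measure. Takhanov (2026) compares the metric and effective dimensions of a kernel. Janz et al. (2026) obtain sharp effective dimensions for isotropic spectral decay on cubes. To our knowledge, the rates above have not been obtained before.

Several of our tools are borrowed. The passage from effective dimension to risk is standard (Caponnetto and De Vito, 2007; Yao et al., 2007), as are dyadic frequency blocks and the splitting of an operator into a low-rank part and a part of small trace. Our control of $D$ uses the principle of summable coordinate weights (Sloan and Woźniakowski, 1998). Here the weights arise from localization and are not assumed.

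## 3 Tensor Smoothing Kernel Regression

### 3.1 Problem Setting

We observe $y_j=f^*(x_j)+\epsilon_j$ for $j=1,\dots,n$. The $x_j$ are i.i.d. from a distribution $P$ with support $\Omega\subset\mathbb R^D$. The $\epsilon_j$ are i.i.d. standard normal and independent of the design. For $m>1/2$, the mixed smooth Sobolev space $\mathcal{MW}^m$ consists of the continuous functions with
$$\|f\|_{\mathcal{MW}^m}^2=\int_{\mathbb R^D}|\hat f(\omega)|^2\prod_{i=1}^D(1+\omega_i^2)^m\,d\omega<\infty .$$
The risk of an estimator $\tilde f$ is $\mathbb E\|\tilde f-f^*\|^2_{L_2(P)}$.

### 3.2 Gradient Descent with Early Stopping and Weight Decay

Let $K$ be a stationary tensor product kernel. Let $\varepsilon,\varepsilon'$ be independent copies of a noise vector with independent coordinates. We use the expected smoothing kernel
$$\tilde K(x)\propto\mathbb E\,K(x+\varepsilon-\varepsilon'),\qquad \tilde K(0)=1 .$$
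The normalization only rescales the learning rate. Write $\mathcal H$ for its reproducing kernel Hilbert space and $\tilde K_x=\tilde K(\cdot-x)$. Starting at $f_0=0$, gradient descent computes
$$f_{t+1}=(1-\alpha)f_t-\frac\beta n\sum_{j=1}^n\big(f_t(x_j)-y_j\big)\tilde K_{x_j},$$
with weight decay $\alpha\ge0$, learning rate $\beta>0$ and $\alpha+\beta\le1$. Our bounds depend on these choices only through the regularization level
$$\lambda=(\alpha+1/t)/\beta .$$

**Remark 3.1.** For fixed $n$ and $t$, the prediction $f_t(x)$ is a polynomial in finitely many kernel values. Replacing the expectation in $\tilde K$ by an average over $N$ augmentations changes each bounded value by $O(N^{-1/2})$ in root mean square. Our upper bounds therefore also hold for all sufficiently large finite $N$.

## 4 Main Results

### 4.1 Assumptions

**Assumption 4.1 (Smoothed kernel of order $m$).** We have $\tilde K(x)=\prod_i\kappa_i(x_i)$ with $\kappa_i(v)=\int e^{\mathrm i\omega v}\rho_i(\omega)\,d\omega$. The $\rho_i$ are even probability densities, and for some $m>1/2$,
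$$c_0^{-1}\le(1+|\omega|)^{2m}\rho_i(\omega)\le c_0 .$$

**Assumption 4.2 (Intrinsic dimension).** For some real $d\in[1,D]$ and $c_1\ge1$, and every $\delta\in(0,1]$, the set $\Omega$ is covered by at most $c_1\delta^{-d}$ closed $\ell_\infty$ balls of radius $\delta$. We write $\mathcal P_d$ for the class of such distributions.

**Example 4.1.** Let the factors of $K$ be Matérn kernels with spectral density proportional to $(1+\omega^2)^{-m_0}$. Let the noise coordinates be generalized Laplace variables with characteristic function $(1+\omega^2)^{-m_\varepsilon}$, where $m_\varepsilon\ge0$. Then Assumption 4.1 holds with
$$m=m_0+2m_\varepsilon .$$
The norm of $\mathcal H$ is that of $\mathcal{MW}^m$, scaled so that point evaluations have norm one. For $m=1$ we get $\tilde K(x)=e^{-\|x\|_1}$.

Assumption 4.1 is in force throughout. It implies that $\mathcal H=\mathcal{MW}^m$ with equivalent norms. We put $k=\lfloor d\rfloor$ and
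$$R_n(P)=\inf_{\tilde f}\ \sup_{\|f^*\|_{\mathcal H}\le1}\mathbb E\|\tilde f-f^*\|_{L_2(P)}^2,$$
where the estimator may depend on $P$. Unless stated otherwise, $c$ and $C$ depend only on $m,d,c_0,c_1$. Constants written $C_D$, or hidden in $O$, $\asymp$ and $\gtrsim$, may also depend on $D$ and on other fixed objects.

### 4.2 Low Intrinsic Dimension

**Theorem 4.1 (Convergence rate).** *Let $n\ge3$ and*
$$r_n=\left(\frac{D^{2d\max(m,1)}(\log n)^{k-1}}{n}\right)^{\frac{2m}{2m+1}}\le1 .$$
*If $\lambda\in[r_n,2r_n]$, then $\mathbb E\|f_t-f^*\|_{L_2(P)}^2\le Cr_n$ for every $P\in\mathcal P_d$ and every $f^*$ with $\|f^*\|_{\mathcal H}\le1$.*

No density or manifold structure is required. For $1\le d<2$ there is no logarithm, so the rate is that of univariate regression. The next theorem identifies the designs for which the rate is exact.

**Theorem 4.2 (Hardest designs).** *Fix $D$ and $P\in\mathcal P_d$, and let $\bar r_n=\big((\log n)^{k-1}/n\big)^{2m/(2m+1)}$.*

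1. *If the marginal of $P$ on some set of $k$ coordinates is not singular with respect to Lebesgue measure, then $R_n(P)\asymp\bar r_n$.*
2. *Otherwise $R_n(P)=o(\bar r_n)$, and suitably stopped gradient descent achieves this.*

The uniform distribution on a $k$-dimensional face of the unit cube falls under the first case. Hence $\sup_{P\in\mathcal P_d}R_n(P)\asymp\bar r_n$.

**Example 4.2.** Suppose that $P$ has a density on a compact $d$-dimensional $C^1$ submanifold. Near each point some coordinate projection is a diffeomorphism, so the first case applies.

Suppose instead that $P$ is Ahlfors $d$-regular with compact support. If $d$ is not an integer, then $P$ has finite $k$-energy, and almost every rotation of $P$ falls under the first case (Mattila, 1995, Theorem 9.7). If $d<D$ is an integer and the support is purely unrectifiable, almost every rotation falls under the second case, by the Besicovitch–Federer theorem (Mattila, 1995, Theorem 18.1).

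### 4.3 Dependence on the Ambient Dimension

**Theorem 4.3 (Exact power of $D$).** *Let $1/2<m<3/2$, $k'=\lceil d\rceil-1$ and*
$$r_n^*=\left(\frac{D^{\,k'+(d-k')/(2m)}(\log n)^{k-1}}{n}\right)^{\frac{2m}{2m+1}} .$$
*For every $D\ge d$, and all $n$ above a threshold that may depend on $D$ and the kernel,*
$$c\,r_n^*\le\sup_{P\in\mathcal P_d}R_n(P)\le C\,r_n^* .$$
*Gradient descent with $\lambda\in[r_n^*,2r_n^*]$ attains the upper bound.*

The power of $\log n$ jumps when $d$ reaches an integer, and the power of $D$ jumps immediately afterwards. For $e^{-\|x\|_1}$ the rates begin as follows.

| Intrinsic dimension | Worst-case minimax risk |
|---|---|
| $d=1$ | $(D^{1/2}/n)^{2/3}$ |
| $1<d<2$ | $(D^{(d+1)/2}/n)^{2/3}$ |
| $d=2$ | $(D^{3/2}\log n/n)^{2/3}$ |
| $2<d<3$ | $(D^{(d+2)/2}\log n/n)^{2/3}$ |

### 4.4 The Degree of Smoothing

We now let the target have its own smoothness $m_f>1/2$. The best worst-case risk of gradient descent is
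$$R_n^{\rm GD}(P)=\inf_{t,\alpha,\beta}\ \sup_{\|f^*\|_{\mathcal{MW}^{m_f}}\le1}\mathbb E\|f_t-f^*\|^2_{L_2(P)} .$$

**Theorem 4.4 (Mismatched smoothing).** *Fix $D\ge2$.*

1. *If $m\ne m_f$, then $\sup_{P\in\mathcal P_d}R_n^{\rm GD}(P)\gtrsim n^{-2s/(2s+1)}$ with*
$$s=m\min\Big\{1,\frac{2m_f-1}{2m-1}\Big\}<m_f .$$
2. *Let $d\ge2$ be an integer, let $D=d+1$, and let $P$ be uniform on the hypersurface*
$$\{(z,(z_1+\dots+z_d)^d):z\in[-1,1]^d\}.$$
*If $m>m_f$, then $R_n^{\rm GD}(P)\gtrsim n^{-2s/(2s+1)}$ with*
$$s=m\,\frac{2m_f-1+1/d}{2m-1+1/d}<m_f .$$

A base kernel with $m_0<m_f$ therefore needs smoothing, and $m_\varepsilon=(m_f-m_0)/2$ is the only degree that is optimal over $\mathcal P_d$. This contrasts with the familiar tolerance of kernel methods to oversmoothing, which rests on source conditions (Fischer and Steinwart, 2020).

**Remark 4.1.** Theorem 4.3 in the May 2023 version of Ding et al. allows any degree with $m_0+m_\varepsilon\ge m_f$, which forces $m>m_f$. Part 2 shows that, for the expected smoothing kernel, their rate cannot hold in expectation uniformly over the unit ball. For instance, take $m_0=m_\varepsilon=m_f=1$ and the cylinder $x_3=(x_1+x_2)^2$. The risk is then at least of order $n^{-18/29}$, compared with $n^{-2/3}$ up to logarithms. Their approximation step bounds the $L_2(P)$ norm by the $L_2(\mathbb R^D)$ norm, which requires a bounded Lebesgue density.

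## 5 Conclusions and Discussion

Low intrinsic dimension removes the exponential dependence on $D$ that mixed smoothness leaves in the logarithmic factor. Tensor smoothing realizes this gain on every support when its degree is matched to the target.

Several questions remain. Theorem 4.3 needs $m<3/2$ and large $n$, and we do not claim that the power of $D$ in Theorem 4.1 is sharp. Theorem 4.4 concerns a fixed noise law and deterministic tuning, and we have not proved matching upper bounds for its exponents. Finally, in the singular case of Theorem 4.2 it would be interesting to quantify the gain through the decay of projections of neighborhoods of the support.

## Appendix A. Analysis of the Gradient Update

Put $q=1/(2m)$, so that $(2m-1)q=1-q$. Let $T$ be the integral operator of $\tilde K$ on $L_2(P)$. It has trace one and the same nonzero eigenvalues $\mu_1\ge\mu_2\ge\cdots$ as $\Sigma=\mathbb E\,\tilde K_x\otimes\tilde K_x$ on $\mathcal H$. For a positive trace class operator $A$, define
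$$\mathcal N(A,\lambda)=\sum_j\min\{1,\mu_j(A)/\lambda\},\qquad \mathcal N(\lambda)=\mathcal N(T,\lambda).$$

We use the inequality of Rotfel'd (1969). If $\phi$ is concave and nondecreasing with $\phi(0)=0$, then $A\mapsto\sum_j\phi(s_j(A))$ is subadditive on compact operators, where $s_j$ denotes the singular values. For continuous $\phi$ it extends to norm-convergent series by Fatou's lemma.

Thus $\mathcal N(\cdot,\lambda)$ is subadditive as well as monotone. It is at most $\operatorname{rank}A$, and at most $\lambda^{-\tau}\operatorname{tr}A^\tau$ for $0<\tau\le1$. For lower bounds we use
$$0\preceq A\preceq T,\quad\|A\|\le\lambda\quad\Longrightarrow\quad\mathcal N(\lambda)\ge\operatorname{tr}A/\lambda. \tag{1}$$

Let $\hat\Sigma=n^{-1}\sum_j\tilde K_{x_j}\otimes\tilde K_{x_j}$. Solving the recursion gives
$$f_t=g(\hat\Sigma)\,\frac1n\sum_jy_j\tilde K_{x_j},\qquad g(\mu)=\beta\sum_{j=0}^{t-1}(1-\alpha-\beta\mu)^j .$$
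For $v\in[0,1]$ we have $t/(1+tv)\le\sum_{j<t}(1-v)^j\le\min(t,1/v)$. Hence, for $\mu\in[0,1]$,
$$\frac1{\mu+\lambda}\le g(\mu)\le\frac2{\mu+\lambda},\qquad 0\le1-\mu g(\mu)\le\frac{\lambda}{\mu+\lambda}. \tag{2}$$

**Lemma A.1.** *Let $0<\vartheta<1$, $\lambda\ge n^{-\vartheta}$ and $\|f^*\|_{\mathcal H}\le1$. The risk of $f_t$ is at most $2\lambda+4\mathcal N(\lambda)/n+C_\vartheta/n$.*

*Proof.* Given the design, the risk equals
$$\|\Sigma^{1/2}(I-\hat\Sigma g(\hat\Sigma))f^*\|_{\mathcal H}^2+n^{-1}\operatorname{tr}\big[\Sigma\,\hat\Sigma g(\hat\Sigma)^2\big].$$
By (2), this is always at most $1+2/(n\lambda)\le3$. It is at most $2\lambda+4\mathcal N(\lambda)/n$ on the event $\Sigma+\lambda\preceq2(\hat\Sigma+\lambda)$.

The operator Bernstein inequality (Minsker, 2017, Section 3) has the following consequence. If i.i.d. vectors $Z_j$ satisfy $\|Z_j\|^2\le L$ with $L\ge1$, and $\mathbb E Z_j\otimes Z_j\preceq I$, then
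$$\mathbb P\Big(\Big\|\frac1n\sum_jZ_j\otimes Z_j-\mathbb EZ_1\otimes Z_1\Big\|>\frac12\Big)\le CLe^{-cn/L}.$$
Take $Z_j=(\Sigma+\lambda)^{-1/2}\tilde K_{x_j}$ and $L=n^\vartheta$. The event above then fails with probability at most $C_\vartheta/n$. ∎

**Lemma A.2.** *Suppose that, for some $A>0$ and all small $\lambda$,*
$$c'\le\frac{\mathcal N(\lambda)}{A\lambda^{-q}\log^{k-1}(1/\lambda)}\le C'.$$
*Then $R_n(P)\ge c''\big(A(\log n)^{k-1}/n\big)^{2m/(2m+1)}$ for large $n$, where $c''>0$ depends only on $c',C',m,k$.*

*Proof.* For fixed $\eta\in(0,1)$ and small $\lambda$,
$$\#\{j:\mu_j>\eta\lambda\}\ge\mathcal N(\lambda)-\eta\,\mathcal N(\eta\lambda)\ge(c'-2C'\eta^{1-q})A\lambda^{-q}\log^{k-1}(1/\lambda).$$
Choose $\eta$ so that the bracket is at least $c'/2$. Put $r=(A(\log n)^{k-1}/n)^{1/(1+q)}$ and take $\eta\lambda=r$. For large $n$ we obtain an integer $M\in[c_2nr,nr]$ with $\mu_M\ge r\ge M/n$, where $c_2$ depends only on $c',C',m,k$.

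Let $e_j\in\mathcal H$ be the eigenfunctions of $\Sigma$, normalized in $L_2(P)$. The targets $n^{-1/2}\sum_{j\le M}\pm e_j$ lie in the unit ball of $\mathcal H$. Changing one sign moves the law of the sample by Kullback–Leibler divergence $2$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives $R_n(P)\ge cM/n$. ∎

In the lower bounds we check Assumption 4.2 only with some constant in place of $c_1$. This suffices: our supports have bounded $\ell_\infty$ diameter, so shrinking by a factor free of $D$ achieves $c_1=1$. Shrinking amounts to rescaling the $\kappa_i$, which only changes $c_0$.

## Appendix B. Proof of Theorem 4.1

Let $\Lambda$ be the probability measure with density $\prod_i\rho_i(\omega_i)$. For $E\subset\mathbb R^D$, let $S_E:L_2(\Lambda|_E)\to L_2(P)$ be the operator with kernel $e^{\mathrm i\omega\cdot x}$, and put $T_E=S_ES_E^*$. Then $T_E$ is additive in $E$, $T_{\mathbb R^D}=T$, and $\operatorname{tr}T_E=\Lambda(E)$.

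Fix a scale $\ell\in(0,1]$. Put $E_0=\{\ell|\omega|\le1\}$ and $E_j=\{2^{j-1}<\ell|\omega|\le2^j\}$ for $j\ge1$. For $p\in\mathbb N_0^D$, write $S_p$ and $T_p$ for the operators of the block $\prod_iE_{p_i}$, and let
$$u=\{i:p_i>0\},\qquad \pi_p=\prod_{i\in u}(\ell2^{-p_i})^{2m-1}.$$
A *$p$-box* is an axis-parallel box with half-sides $\ell2^{-p_i}$.

Let $\theta=(2m-1)/\max(m,1)$. Since $\theta\le2m-1$ and $\theta<2$, Assumption 4.1 gives
$$\int\min(1,\ell^2\omega^2)\rho_i(\omega)\,d\omega\le C\ell^\theta .$$

**Lemma B.1.** *Suppose that $\Omega$ is covered by at most $M$ $p$-boxes. With $\psi(z)=\min(z^{-q/2},z^{1-q})$,*
$$\mathcal N(T_p,\lambda)\le C^{|u|}\exp(CD\ell^{\theta q/2})\;M^{1-q}\Big(\frac{\pi_p}{\lambda}\Big)^{q}\,\psi\Big(\frac{\pi_p}{\lambda M}\Big).$$

*Proof.* Partition $\Omega$ into at most $M$ Borel sets $Q$, each inside a $p$-box. Then $S_p=\sum_Q1_QS_p$. Moving the center of the box to the origin multiplies $1_QS_p$ by a unitary operator. After this translation, expand
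$$e^{\mathrm i\omega\cdot x}=\sum_{j\in\mathbb N_0^D}\prod_i\frac{(\mathrm i\omega_ix_i)^{j_i}}{j_i!}.$$
Each term defines an operator of rank at most one, whose squared norm is at most
$$P(Q)\prod_i\frac1{(j_i!)^2}\int_{E_{p_i}}|\ell2^{-p_i}\omega|^{2j_i}\rho_i(\omega)\,d\omega .$$
The integral is at most $C(\ell2^{-p_i})^{2m-1}$ if $p_i>0$. It is at most $1$ if $p_i=j_i=0$, and at most $C\ell^\theta$ if $p_i=0<j_i$.

Apply Rotfel'd's inequality with $\phi(s)=s^q$, and use $\sum_QP(Q)^{q/2}\le M^{1-q/2}$. This gives
$$\operatorname{tr}T_p^{q/2}\le C^{|u|}(1+C\ell^{\theta q/2})^D\,M^{1-q/2}\pi_p^{q/2}.$$
We also have $\operatorname{tr}T_p\le C^{|u|}\pi_p$. With $z=\pi_p/(\lambda M)$, these two estimates bound $\mathcal N(T_p,\lambda)$ by the stated prefactor times $M\min(z^{q/2},z)=Mz^q\psi(z)$. ∎

**Lemma B.2.** *For $P\in\mathcal P_d$ and $0<\lambda\le1$,*
$$\mathcal N(\lambda)\le CD^{2d\max(m,1)}\lambda^{-q}\log^{k-1}(e/\lambda).$$

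*Proof.* Order the entries of $p$ as $p_{(1)}\ge p_{(2)}\ge\cdots$. Let $a$ be the sum of the $k$ largest entries and $b$ the sum of the others. Put $h=p_{(k+1)}\le b$, with $h=0$ if $k=D$.

Cover $\Omega$ by at most $c_1(\ell2^{-h})^{-d}$ balls of radius $\ell2^{-h}$. Cut each ball into $2^{a-kh}$ pieces along the $k$ leading coordinates, so that each piece lies in a $p$-box. Thus Lemma B.1 applies with
$$M=c_1\ell^{-d}2^{a+(d-k)b}. \tag{3}$$
For this choice,
$$M^{1-q}\pi_p^q=c_1^{1-q}\ell^{(1-q)(|u|-d)}2^{-\sigma b},\qquad\sigma=(1-q)(k+1-d)>0 .$$
Moreover, $\pi_p/(\lambda M)=z_02^{-2ma}$, where $z_0\le1/\lambda$ depends on $p$ only through $|u|$ and $b$.

Fix $u$, the subset $I\subset u$ carrying the $\min(k,|u|)$ largest entries, and the entries outside $I$. At most $(a+1)^{k-1}$ vectors $p_I$ have sum $a$. Since $\psi(z)$ decays exponentially in $|\log z|$,
$$\sum_{a\ge0}(a+1)^{k-1}\psi(z_02^{-2ma})\le C\log^{k-1}(e/\lambda).$$
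Summing $2^{-\sigma b}$ over the remaining entries and over $I$ costs a factor $C^{|u|}$. Summing over $u$, subadditivity gives
$$\mathcal N(\lambda)\le C\ell^{-d(1-q)}\exp(CD\ell^{\theta q/2})\,(1+C\ell^{1-q})^D\,\lambda^{-q}\log^{k-1}(e/\lambda).$$

Take $\ell=D^{-2/(\theta q)}$. Since $\theta q\le1-q$, the two middle factors are bounded. Finally, $\ell^{-d(1-q)}=D^{2d\max(m,1)}$. ∎

For $\lambda\ge r_n$, Lemma B.2 gives $\mathcal N(\lambda)\le\mathcal N(r_n)\le Cnr_n$. Theorem 4.1 now follows from Lemma A.1. ∎

In the next two appendices we take $\ell=1$ and write $\lambda=2^{-2mJ}$. The argument of $\psi$ above then has binary logarithm $2m(J-a)+O(b+1)$. Hence
$$\mathcal N(T_p,\lambda)\le C_D\,2^{J-c(|a-J|+b)}. \tag{4}$$

## Appendix C. Proof of Theorem 4.2

Constants in this appendix may depend on $D$ and $P$.

### C.1 A nonsingular marginal

Suppose that $|I|=k$ and that the marginal on $I$ is not singular. Then $P$ has a nonzero restriction $P'$ whose marginal on $I$ has a bounded density. Restricting the measure can only decrease the eigenvalues, so we work with $P'$. Put
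$$E=\Big\{\omega:\prod_{i\in I}(1+|\omega_i|)\ge R\Big\}.$$

Fix $\phi\in L_2(P')$ and the frequencies $\omega_{I^c}$. By the conditional Jensen inequality, the image of the measure $\phi\,e^{-\mathrm i\omega_{I^c}\cdot x_{I^c}}P'$ on $\mathbb R^I$ has a density of $L_2$ norm at most $C\|\phi\|$. Plancherel's theorem in $\omega_I$ gives $\|T_E\|\le CR^{-2m}$.

On the other hand, $\operatorname{tr}T_E=P'(\mathbb R^D)\Lambda(E)\gtrsim R^{1-2m}\log^{k-1}R$. By (1), $\mathcal N(\lambda)\gtrsim\lambda^{-q}\log^{k-1}(1/\lambda)$. Lemmas B.2 and A.2 give the lower bound on $R_n(P)$, and Theorem 4.1 gives the upper bound.

### C.2 Singular marginals

Fix $\eta\in(0,1)$. By inner regularity, there is a compact $F\subset\Omega$ with $P(F^c)\le\eta$ whose projections on all sets of $k$ coordinates are Lebesgue null. Since $\Sigma$ is additive in $P$, we may treat $F$ and $F^c$ separately. By Lemma B.2, the set $F^c$ contributes at most $C\eta^q2^JJ^{k-1}$ to $\mathcal N(\lambda)$.

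Let $v(h)$ be the largest volume among the $2^{-h}$-neighborhoods of these projections of $F$. By compactness, $v(h)\to0$. If $p_{(k)}\ge h$, then $F$ meets at most $Cv(h)2^{a+b}$ cells of the grid with sides $2^{-p_i}$. Taking the geometric mean with (3), we may use
$$M=Cv(h)^{1/2}2^{a+(1+d-k)b/2}$$
in Lemma B.1. The summation in Lemma B.2, with $\sigma/2$ in place of $\sigma$, bounds the contribution of these blocks by
$$Cv(h)^{(1-q)/2}\,2^J(J+C_h)^{k-1}.$$

The blocks with $p_{(k)}<h$ are finite in number if $k=1$. If $k\ge2$, at most $C_h(a+1)^{k-2}$ of them have a given $a$. By (4), they contribute $o(2^JJ^{k-1})$.

Let $J\to\infty$, then $h\to\infty$, then $\eta\to0$. We obtain $\mathcal N(\lambda)=o(\lambda^{-q}\log^{k-1}(1/\lambda))$. Lemma A.1, with $\lambda/\bar r_n\to0$ slowly enough, completes the proof. ∎

## Appendix D. Proof of Theorem 4.3

Put $\gamma=d-k'\in(0,1]$. Either $\gamma<1$ and $k'=k$, or $\gamma=1$ and $k'=k-1$. By Lemmas A.1 and A.2, it suffices to prove that for large $J$,
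$$\mathcal N(\lambda)\le CD^{k'+\gamma q}\,2^JJ^{k-1} \tag{5}$$
uniformly over $\mathcal P_d$, and that one fixed $P$ satisfies the reverse inequality with a constant $c$.

Since $1\mp\kappa_i(v)=\int(1\mp\cos\omega v)\rho_i(\omega)\,d\omega$ and $m<3/2$, for $|v|\le1$ we have
$$1-\kappa_i(v)\le C|v|^{2m-1},\qquad|\kappa_i(v)|\le\exp(-c|v|^{2m-1}). \tag{6}$$

### D.1 Upper bound

We resolve only $k'$ coordinates individually and treat the others jointly. For $|I|=k'$ and $p_I\in\mathbb N_0^I$, let $T_{I,p_I}$ be the operator of the set $E=\{\omega:\omega_i\in E_{p_i}\text{ for }i\in I\}$. Put
$$a'=\sum_{i\in I}p_i,\qquad h=\frac{2m(J-a')+\log_2D}{2m-1+\gamma},$$
so that $2^{a'+\gamma h}=D2^{-(2m-1)(a'+h)}/\lambda$. Call $(I,p_I)$ *separated* if $p_i\ge h+\sqrt J$ for all $i\in I$. We claim that for separated pairs and large $J$,
$$\mathcal N(T_{I,p_I},\lambda)\le C\min\big\{2^{a'+\gamma h},\ 2^{-(2m-1)a'}/\lambda\big\}. \tag{7}$$

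The second entry is the trace bound, and it is the smaller one if $h\le0$. Suppose that $h>0$. Partition $\Omega$ into at most $c_12^{dh}$ sets $Q$, each within $\ell_\infty$ distance $2^{-h}$ of a point $x^Q$. On $Q$, approximate $e^{\mathrm i\omega\cdot x}$ by
$$e^{\mathrm i\omega\cdot x^Q}\prod_{i\in I}\ \sum_{j<\lceil8L_i\rceil}\frac{(\mathrm i\omega_i(x_i-x_i^Q))^j}{j!},\qquad L_i=2^{p_i-h}\ge2^{\sqrt J}.$$
This defines an operator $S'$ of rank at most $C2^{dh}\prod_iL_i=C2^{a'+\gamma h}$.

Each Taylor remainder is at most $2^{-L_i}$, which is negligible compared with $2^{-(2m-1)h}$ because $h\le C_DJ$. Freezing the coordinates outside $I$ gives mean squared error
$$2\Big(1-\prod_{i\notin I}\kappa_i(x_i-x^Q_i)\Big)\le CD2^{-(2m-1)h},$$
by (6). Hence $\|S_E-S'\|_{\rm HS}^2\le CD2^{-(2m-1)(a'+h)}$. Since
$$T_E\preceq2S'S'^*+2(S_E-S')(S_E-S')^*,$$
the rank and trace bounds give (7).

We now sum (7) over $p_I$ and over the at most $D^{k'}$ sets $I$.

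- If $\gamma=1$, the first entry equals $D^q2^J$. At most $CJ^{k-1}$ vectors $p_I$ have $a'\le J$, and for $a'>J$ the second entry decays geometrically from $2^J$.
- If $\gamma<1$, the first entry increases geometrically in $a'$ and the second decreases geometrically. They meet at a point $a'\le J$, where both equal $D^{\gamma q}2^J$. Each $a'$ arises from at most $(a'+1)^{k-1}$ vectors.

In both cases the sum obeys (5).

It remains to treat the blocks $T_p$ whose $k'$ largest entries do not form a separated pair. There are none if $k'=0$. By (4), the blocks with $|a-J|+b>\sqrt J$ contribute $o(2^JJ^{k-1})$. For the others, the inequality $p_{(k')}<h+\sqrt J$ gives
$$p_{(k)}=O(\sqrt J)\quad\text{if }\gamma<1,\qquad p_{(k-1)}-p_{(k)}=O(\sqrt J)\quad\text{if }\gamma=1 .$$
For each $a$, this leaves $O(J^{k-3/2})$ choices of the $k$ largest entries if $k\ge2$, and none for large $J$ if $k=1$. By (4), these blocks also contribute $o(2^JJ^{k-1})$. All estimates are uniform over $\mathcal P_d$, so (5) follows.

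### D.2 Lower bound

**The design.** Let $B=\lfloor D/(k'+1)\rfloor\ge cD$ and $\delta_0=B^{-1/(2m-1)}$. If $\gamma=1$, let $\nu$ be uniform on $[0,1]$.

If $\gamma<1$, let $\nu$ be the following symmetric two-branch Cantor measure on $[0,1]$. Use the ratio $2^{-1/\gamma}$ until the intervals have length at most $\delta_0$. Afterwards use a ratio $\varrho\le2^{-1/\gamma}$ such that $1/\varrho$ is rational but not an integer. The support has covering numbers at most $C\delta^{-\gamma}$, and intervals of length $\delta\ge\delta_0$ have mass at most $C\delta^\gamma$. By Salem (1943), the Fourier transform of the Cantor measure of constant ratio $\varrho$ vanishes at infinity unless $1/\varrho$ is a Pisot number. Since $\nu$ is a finite mixture of scaled translates of that measure, $\hat\nu$ vanishes at infinity.

Take $V\sim\nu$ and $U_1,\dots,U_{k'}$ uniform on $[0,1]$, all independent. Arrange $(k'+1)B$ coordinates in rows $r=0,\dots,k'$, and put
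$$X_{0,i}=V,\qquad X_{r,i}=U_r+\frac iB\,V\quad(r\ge1),\qquad i=1,\dots,B .$$
Set the remaining coordinates to zero, and let $P$ be the law of $X$. The parametrization is injective and $2$-Lipschitz in $\ell_\infty$, so the covering numbers are at most $C\delta^{-d}$. Writing $\xi_r=\sum_i\omega_{r,i}$, we have
$$\omega\cdot X=\sum_{r\ge1}\xi_rU_r+\zeta V,\qquad\zeta=\xi_0+\sum_{r\ge1}\sum_i\frac iB\,\omega_{r,i}.$$

**The frequency set.** Call the rows $r\ge1$ *active*, together with row $0$ if $\gamma=1$. There are $k$ active rows. A *pattern* $\iota=(i_r)$ picks one coordinate in each active row.

Choose $L\ge1$ with $\Lambda(\|\omega\|_\infty\le L)\ge1/2$. Let $H\ge4BL$ be a large constant, which may depend on $D$ and the kernel. Let $\Xi$ be the set of vectors $(\xi_r)_{r\text{ active}}$ whose first entry is at least $H$, whose successive ratios are at least $H$, and whose product is at least $R$. Let $E_\iota$ be the set where $(\xi_r)\in\Xi$ and all unpicked frequencies of the active rows lie in $[-L,L]$.

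On $E_\iota$, each picked frequency exceeds $L$ and lies in $[\xi_r/2,2\xi_r]$. The sets $E_\iota$ are therefore disjoint. Given the unpicked frequencies, the density of $(\xi_r)$ on $\Xi$ lies between $c\prod_r\xi_r^{-2m}$ and $CR^{-2m}$. For fixed $H$, the volume of $\Xi\cap\{\prod_r\xi_r\le2R\}$ is asymptotic to $R\log^{k-1}R/(k!(k-1)!)$. Hence $E=\bigcup_\iota E_\iota$ satisfies, for large $R$,
$$\operatorname{tr}T_E\ge cB^kR^{1-2m}\log^{k-1}R. \tag{8}$$

On $E_\iota$ we can write
$$\zeta=\xi_0+y_\iota+w,\qquad y_\iota=\sum_{r\ge1}\frac{i_r}B\,\xi_r,$$
where $|w|\le DL$ and $w$ depends only on the unpicked frequencies of the rows $r\ge1$. If two patterns differ in some row $r\ge1$, then considering the last such row gives
$$|y_\iota-y_{\iota'}|\ge\frac{\xi_1}{2B}\ge\frac H{2B}. \tag{9}$$

**The case $\gamma=1$.** The image of $\Lambda|_{E_\iota}$ under $\omega\mapsto(\xi_1,\dots,\xi_{k'},\zeta)$ has density at most $CR^{-2m}$. If $k'\ge1$ and $H$ is large, this image is supported where
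$$|\zeta-y_\iota|\le\xi_1/H+DL<\xi_1/(4B).$$
By (9), only patterns that agree outside row $0$ can overlap, so at most $B$ overlap at any point. The same count is trivial if $k'=0$.

Plancherel's theorem gives $\|T_E\|\le CBR^{-2m}$. Choose $R$ so that this bound equals $\lambda$. Then (1) and (8) yield
$$\mathcal N(\lambda)\ge cB^{k-1+q}\lambda^{-q}\log^{k-1}(1/\lambda).$$

**The case $\gamma<1$.** Let $G$ be the operator on $L_2(\nu)$ with kernel $\prod_i\kappa_{0,i}(v-v')$. By (6) and the Schur test,
$$\|G\|\le\sup_v\int\exp(-cB|v-v'|^{2m-1})\,d\nu(v')\le C\delta_0^\gamma .$$

Let $M_y$ denote multiplication by $e^{\mathrm iyv}$. Let $W_\iota$ be the integral of $M_wGM_w^*$ against the law of the unpicked frequencies, restricted to $[-L,L]$. This operator is positive and compact, has norm at most $\|G\|$, and does not depend on $H$ or $R$.

For $\phi\in L_2(P)$, let $\hat\phi(\xi)\in L_2(\nu)$ be its Fourier transform in $(U_1,\dots,U_k)$. Integrating out row $0$ and then the unpicked frequencies gives
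$$\langle T_E\phi,\phi\rangle\le CR^{-2m}\int_\Xi\Big\langle\sum_\iota M_{y_\iota}W_\iota M_{y_\iota}^*\hat\phi(\xi),\hat\phi(\xi)\Big\rangle\,d\xi .$$
By the Schur test for block operators, the norm of the inner sum is at most
$$\max_\iota\sum_{\iota'}\big\|W_\iota^{1/2}M_{y_{\iota'}-y_\iota}W_{\iota'}^{1/2}\big\| .$$

Since $\hat\nu$ vanishes at infinity and trigonometric polynomials are dense in $L_2(\nu)$, we have $M_y\to0$ weakly as $|y|\to\infty$. By compactness and (9), the terms with $\iota'\ne\iota$ tend to zero as $H\to\infty$, uniformly on $\Xi$. Fix $H$ so that the maximum is at most $2\|G\|$.

Plancherel's theorem now gives $\|T_E\|\le C\delta_0^\gamma R^{-2m}$. Choose $R$ so that this bound equals $\lambda$. Then (1) and (8) yield
$$\mathcal N(\lambda)\ge cB^k\delta_0^{-\gamma(1-q)}\lambda^{-q}\log^{k-1}(1/\lambda)=cB^{k+\gamma q}\lambda^{-q}\log^{k-1}(1/\lambda).$$
In both cases we have obtained the reverse of (5). ∎

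## Appendix E. Proof of Theorem 4.4

Here $D$ is fixed, and constants may depend on $D$ and $m_f$. Norms and inner products of functions without a subscript are those of $L_2(P)$.

**Lemma E.1 (Bias).** *If $\langle Tf^*,f^*\rangle\le\lambda\|f^*\|^2/8$, then the risk of $f_t$ is at least $\|f^*\|^2/4$.*

*Proof.* Let $\bar f$ be the mean of $f_t$ given the design. By (2), $\mu g(\mu)^2\le2/\lambda$, so $\mathbb E\|\bar f\|_{\mathcal H}^2\le2\|f^*\|^2/\lambda$. Therefore
$$\mathbb E\langle f_t,f^*\rangle\le\mathbb E\|\bar f\|_{\mathcal H}\,\langle Tf^*,f^*\rangle^{1/2}\le\|f^*\|^2/2 .$$
Thus $\mathbb E\langle f^*-f_t,f^*\rangle\ge\|f^*\|^2/2$, and the Cauchy–Schwarz inequality gives the claim. ∎

**Lemma E.2 (Variance).** *Let $P\in\mathcal P_d$ be supported in a fixed bounded set, and let its first coordinate have a density bounded by a fixed constant. Fix $\vartheta\in(0,1)$. There are $c_3,c_4>0$ such that, for large $n$ and every integer $1\le L\le n^\vartheta$, the risk of $f_t$ is at least $c_4L/n$ whenever $\lambda\le c_3L^{-2m}$.*

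*Proof.* Put $\lambda_0=c_3L^{-2m}$ and draw an independent test point $x_{n+1}\sim P$. Let $\mathbf K$ and $\mathbf K_+$ be the kernel matrices of the first $n$ points and of all $n+1$ points. Let $\mathbf k=(\tilde K(x_{n+1}-x_j))_{j\le n}$. By (2), the conditional variance of $f_t(x_{n+1})$ satisfies
$$\|n^{-1}g(\mathbf K/n)\mathbf k\|_2^2\ge\|w\|_2^2,\qquad w=(\mathbf K+n\lambda_0)^{-1}\mathbf k .$$

Put $\mathbf H=I-n\lambda_0(\mathbf K_++n\lambda_0)^{-1}$. The Schur complement of the leading block of $\mathbf K_++n\lambda_0$ is at least $n\lambda_0$, so block inversion gives $|\mathbf H_{j,n+1}|\le|w_j|$. By exchangeability, the risk is at least
$$\frac1{n+1}\,\mathbb E\sum_{j\ne j'}\mathbf H_{jj'}^2. \tag{10}$$

Let $\chi\in C_c^\infty$ equal one on the fixed bounded set. For $1\le l\le L$, the function $\phi_l(x)=\chi(x)e^{\mathrm ilx_1}$ satisfies $\|\phi_l\|_{\mathcal H}^2\le CL^{2m}$. Its vector $v_l$ of values at the $n+1$ points obeys $v_l^*(\mathbf K_++n\lambda_0)^{-1}v_l\le\|\phi_l\|_{\mathcal H}^2$. For small $c_3$ this gives $v_l^*\mathbf Hv_l\ge n/2$. Averaging over $l$,
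$$\sum_{j,j'}\mathbf H_{jj'}\Psi_{jj'}\ge\frac n2,\qquad\Psi_{jj'}=\frac1L\sum_{l=1}^Le^{\mathrm il(x_{j',1}-x_{j,1})}.$$

The diagonal terms sum to $\operatorname{tr}\mathbf H$. Concavity of $\mu\mapsto\mu/(\mu+\lambda)$, Jensen's inequality and Lemma B.2 give $\mathbb E\operatorname{tr}\mathbf H\le2\mathcal N(\lambda_0)=o(n)$. For $j\ne j'$, the bounded density gives $\mathbb E|\Psi_{jj'}|^2\le C/L$. By the Cauchy–Schwarz inequality, $\mathbb E\sum_{j\ne j'}\mathbf H_{jj'}^2\ge cL$. Inserting this in (10) completes the proof. ∎

Take $L=\lfloor n^{1/(2s+1)}\rfloor$. It suffices to find a design as in Lemma E.2 and a function $f$ such that
$$\|f\|_{\mathcal{MW}^{m_f}}\le C,\qquad\|f\|^2\gtrsim L^{-2s},\qquad\frac{\langle Tf,f\rangle}{\|f\|^2}\le\frac{c_3}8L^{-2m}. \tag{11}$$
Indeed, with $f^*=f/C$, one of the two lemmas applies to every $\lambda$. The risk is then $\gtrsim\min(L^{-2s},L/n)\asymp n^{-2s/(2s+1)}$.

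We will use $\langle Tf,f\rangle=\int|\widehat{fP}|^2d\Lambda$, where $\widehat{fP}(\omega)=\int fe^{-\mathrm i\omega\cdot x}dP$, together with
$$\int\min(1,\delta|\omega|)^{2r}(1+|\omega|)^{-2\tau}\,d\omega\le C\delta^{2\tau-1},\qquad r>\tau>1/2. \tag{12}$$
Below, $U$ is uniform on $[0,1]$ and independent of $W$.

### E.1 Undersmoothing

Suppose that $m<m_f$. Let $P$ be the law of $(U,W,0,\dots,0)$, where $W$ is Bernoulli with mean $\delta$. Let $f\in C_c^\infty$ equal $x_2$ on $[0,1]^D$. Then $\|f\|^2=\delta$ and $\langle Tf,f\rangle\le\delta^2$. Choosing $\delta=c_3L^{-2m}/8$ gives (11) with $s=m$.

### E.2 Oversmoothing

Suppose that $m>m_f$, and fix an integer $r>m$. Let $P$ be the law of $(U,\delta W,0,\dots,0)$, where $W$ is uniform on $\{0,\dots,r\}$. Choose $\phi\in C_c^\infty(\mathbb R)$ with $\phi(j)=(-1)^j\binom rj$ for $0\le j\le r$. Let $f$ be $\delta^{m_f-1/2}\phi(x_2/\delta)$ times a fixed cutoff in the other variables that equals one on the support.

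Then $\|f\|_{\mathcal{MW}^{m_f}}\le C$, $\|f\|^2\asymp\delta^{2m_f-1}$, and
$$|\widehat{fP}(\omega)|\le\delta^{m_f-1/2}|1-e^{-\mathrm i\delta\omega_2}|^r .$$
By (12), the quotient in (11) is at most $C\delta^{2m-1}$. Taking $\delta^{2m-1}$ to be a small multiple of $L^{-2m}$ completes the proof of part 1.

### E.3 A fixed hypersurface

Under $P$, the variable $z$ has a density $p(z)$ on $[-1,1]^d$ that extends to a smooth positive function on $\mathbb R^d$. Lemma E.2 therefore applies.

Fix an integer $r>md$ and a nonzero $\phi_0\in C_c^\infty((1,2))$ whose moments of order below $rd$ vanish. Put $\Phi(y)=\phi_0(y^{1/d})$ for $y>0$, and $\Phi(y)=0$ otherwise. The function $v\mapsto\Phi(v^d)$ equals $\phi_0(v)$ or $\phi_0(|v|)$, according to the parity of $d$, so it has the same vanishing moments. Taylor expansion of the exponential shows that
$$\Theta(a,b)=\int\Phi(v^d)e^{-\mathrm i(av+bv^d)}\,dv\quad\text{satisfies}\quad|\Theta(a,b)|\le C\min(1,|a|+|b|)^r .$$

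Take a nonzero $\chi_0\in C_c^\infty\big((-\tfrac1{2d},\tfrac1{2d})^{d-1}\big)$, and $\chi_1\in C_c^\infty(\mathbb R)$ equal to one on $[-1,1]$. Define
$$f(z,x_D)=\delta^{m_f-1/2}\,\frac{\chi_0(z_1,\dots,z_{d-1})\chi_1(z_d)}{p(z)}\,\Phi(x_D/\delta).$$
Its $\mathcal{MW}^{m_f}$ norm is bounded. Substitute $z_1+\dots+z_d=\delta^{1/d}v$ for $z_d$. For small $\delta$, the constraint $|z_d|\le1$ holds automatically where $\chi_0$ and $\Phi(v^d)$ are nonzero. This gives $\|f\|^2\asymp\delta^{2m_f-1+1/d}$ and
$$|\widehat{fP}(\omega)|=\delta^{m_f-1/2+1/d}\,\big|\hat\chi_0\big((\omega_i-\omega_d)_{i<d}\big)\big|\,\big|\Theta(\delta^{1/d}\omega_d,\delta\omega_D)\big| .$$

Since $\hat\chi_0$ decays rapidly,
$$\int\big|\hat\chi_0\big((\omega_i-\omega_d)_{i<d}\big)\big|^2\prod_{i<d}\rho_i(\omega_i)\,d\omega_i\le C(1+|\omega_d|)^{-2m(d-1)} .$$
Apply (12) with $\tau=md$ in $\omega_d$ and with $\tau=m$ in $\omega_D$. We obtain
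$$\langle Tf,f\rangle\le C\delta^{2m_f-1+2/d}\big(\delta^{2m-1/d}+\delta^{2m-1}\big)\le C\delta^{2m-1+1/d}\|f\|^2 .$$
Taking $\delta^{2m-1+1/d}$ to be a small multiple of $L^{-2m}$ gives (11) with the value of $s$ in part 2. ∎
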